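\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\usepackage{bm}

\newtheorem{hyp}{\bf Assumption}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}

\begin{document}

\begin{frontmatter}

\title{A Short Stability Proof for Contraction-Based NMPC Under a Corrected Local Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Model Predictive Control, Contraction, Asymptotic Stability, Counterexample.
\end{keyword}

\begin{abstract}
Alamir's contraction-based Nonlinear Model Predictive Control (NMPC) scheme replaces terminal constraints by a penalty and a decreasing weight on the stage cost. We show that its main stability theorem, as stated in arXiv:1602.00547, is false: a smooth planar system meets every hypothesis, yet its closed loop does not converge. We then replace the local hypothesis by the requirement that, near the origin, the best contraction be achievable at vanishing cost and leave a residual that decays with time. With this change, the whole conclusion, namely Lyapunov stability and convergence from every admissible state, follows from two short lemmas, with half the original penalty and no appeal to terminal-constraint theory. Under mild regularity, the new hypothesis holds for systems whose linearization is controllable within the horizon and for Alamir's nonholonomic example, and it follows from the original hypotheses for linear systems with a quadratic penalty.
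\end{abstract}

\end{frontmatter}

\section{Introduction}
The classical way to certify an NMPC loop is to constrain the last predicted state, either to the target \cite{Keerthi1988} or to an invariant set around it \cite{Mayne2000}. Long horizons make this constraint unnecessary \cite{Grimm2005,Grune2010}. Contractive schemes \cite{Kothare2000,Alamir2007} aim at short horizons instead, and rely on the ability to reduce a positive definite function $W$ by a fixed factor within $N$ steps.

In the scheme of Alamir \cite{Alamir2016}, contraction enters through the cost alone. The stage cost is multiplied by a weight $z$, which is reduced whenever $W(x)\le z$. The main result, Proposition~1 of \cite{Alamir2016}, asserts asymptotic stability. (All references to that paper concern its arXiv text.) Three lemmas and two corollaries first show that a subsequence of the state tends to zero. To bound the excursions between reductions of $z$, the proof then argues that, as $z\to0$, the controller behaves like one with a terminal equality constraint, and invokes \cite{Mayne2000}.

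The closest later work is that of Polver et al.\ \cite{Polver2025}, who extend the same chain of lemmas to perturbed systems. They keep the weight above a positive floor and obtain practical stability, so the limit $z\to0$ does not arise. The results of \cite{Alamir2018,Alamir2025,Perez2026} concern different controllers, with fixed horizons. We know of no other proof for the original scheme.

The present paper gives a direct argument. Shortly after a reduction of $z$ near the origin, the optimal cost is a small multiple of $z$. It cannot grow before the next reduction, and it always dominates $z$ times the next stage cost. Dividing by $z$ bounds the whole excursion. Neither a limiting controller nor an external stability theorem is needed.

Our statement differs from the original in one hypothesis, and some change is unavoidable: \emph{with its local Assumption~4 as printed, Proposition~1 of \cite{Alamir2016} is false}. We replace that assumption by one which says that, near the origin, the best contraction has vanishing cost and its residual decays. The controller, the global assumptions and the set of initial conditions are unchanged, and the lower bound on the penalty is halved.

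Section~\ref{secdef} fixes the setting, and Section~\ref{secmain} contains the entire stability proof. Section~\ref{seccheck} verifies the new assumption for several classes of systems. Section~\ref{secex} treats the example of \cite{Alamir2016} and states the counterexample.

\section{Definitions and notation}\label{secdef}
Consider the system
\begin{equation}
x_{k+1}=f(x_k,u_k), \label{sys}
\end{equation}
with controls in a compact set $\mathbb U\subset\mathbb R^m$ and states constrained to $\mathbb G\subset\mathbb R^n$. For $\bm u=(\bm u_1,\dots,\bm u_N)\in\mathbb U^N$, let $\bm x^{\bm u}_\ell(x)$ be the state reached from $x$ after $\ell$ steps. A pair $(\bm u,q)$ with $q\in\{1,\dots,N\}$ is \emph{admissible} at $x$ if $\bm x^{\bm u}_\ell(x)\in\mathbb G$ for $1\le\ell\le q$. Given a stage cost $L$ and a function $W$, put
\begin{align*}
\Phi(x,\bm u,q)&:=\sum_{\ell=1}^qL(\bm x^{\bm u}_\ell(x),\bm u_\ell),\\
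\underline W(x,\bm u,q)&:=\min_{1\le\ell\le q}W(\bm x^{\bm u}_\ell(x)).
\end{align*}
A function $F\ge0$ is called \emph{positive definite} if, along sequences in $\mathbb G$, $F(x)\to0$ is equivalent to $x\to0$. This is the usual notion when $F$ is continuous and $\mathbb G$ is compact. The passage from $F(x)\to0$ to $x\to0$ is also used in \cite{Alamir2016}.

The first three assumptions are taken from \cite{Alamir2016}, with the same numbers.

\begin{hyp}\label{h1}
The origin is an interior point of $\mathbb G$.
\end{hyp}

\begin{hyp}\label{h2}
$W$ is positive definite, and there is $\gamma\in(0,1)$ such that every $x\in\mathbb G$ has an admissible pair $(\bm u,N)$ with $\underline W(x,\bm u,N)\le\gamma W(x)$.
\end{hyp}

\begin{hyp}\label{h3}
$Q:=L(\cdot,0)$ is positive definite, and $Q(x)\le L(x,u)\le\bar L$ on $\mathbb G\times\mathbb U$ for some constant $\bar L$.
\end{hyp}

Controlled invariance of $\mathbb G$, which is also required in \cite{Alamir2016}, is contained in Assumption~\ref{h2}.

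\section{The contractive formulation}\label{secmain}
Fix $\alpha>0$ and $\beta\in(0,1)$, and let $x_0\in\mathbb G$ and $z_0>0$. At instant $k$, the controller of \cite{Alamir2016} computes
\begin{equation}
J_k:=\min_{(\bm u,q)}\bigl[z_k\Phi(x_k,\bm u,q)+\alpha\underline W(x_k,\bm u,q)\bigr] \label{ocp}
\end{equation}
over the pairs admissible at $x_k$. It applies the first control of a minimizer and sets
\begin{equation}
z_{k+1}=\begin{cases}z_k&\text{if }W(x_k)>z_k,\\ \beta z_k&\text{if }W(x_k)\le z_k.\end{cases} \label{upd}
\end{equation}
We call $k$ an \emph{updating instant} if $W(x_k)\le z_k$. By Assumption~\ref{h2}, the problem is always feasible and $x_k$ stays in $\mathbb G$. As the definition of the feedback requires, the minimum is taken to be attained. This is automatic if $f$, $L$, $W$ are continuous and $\mathbb G$ is closed. Ties may be broken arbitrarily.

The penalty is chosen so that
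\begin{equation}
\alpha\ge\frac{N\bar L}{1-\gamma}, \label{alpha}
\end{equation}
whereas \cite{Alamir2016} asks for twice this value.

The first lemma uses the same two candidates as Lemmas~2 and~3 of \cite{Alamir2016}: the standard shifted sequence \cite{Mayne2000} and a fresh contracting sequence. As in \cite{Polver2025}, the weight is allowed to drop between the two instants compared.

\begin{lemma}\label{lem1}
Under Assumptions \ref{h2}, \ref{h3} and (\ref{alpha}), {\bf if} $k+1$ is not an updating instant, {\bf then}
\begin{equation}
J_{k+1}\le J_k-z_kQ(x_{k+1}). \label{descent}
\end{equation}
\end{lemma}
{\sc Proof}. Let $(\bm u,q)$ be the minimizer used at instant $k$. Suppose that the minimum defining $\underline W(x_k,\bm u,q)$ is attained at some $\ell\ge2$. Deleting the first control then gives a pair admissible at $x_{k+1}$, with the same $\underline W$ and with $\Phi$ smaller by at least $Q(x_{k+1})$. Since $z_{k+1}\le z_k$, (\ref{descent}) follows.

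Otherwise $J_k\ge z_kQ(x_{k+1})+\alpha W(x_{k+1})$. Since $z_{k+1}<W(x_{k+1})$, the pair of Assumption~\ref{h2} and (\ref{alpha}) give
\[
J_{k+1}\le z_{k+1}N\bar L+\alpha\gamma W(x_{k+1})\le\alpha W(x_{k+1}),
\]
and (\ref{descent}) follows again. $\hfill\Box$

Bounding the excursions takes a local hypothesis. The one made in \cite{Alamir2016} is the following, where $\Pi_c$ extracts the controllable substate of the linearization of (\ref{sys}) at the origin.

\begin{hyp}\label{h4}
Every $x$ near the origin has an admissible pair $(\bm u,N)$ with $\Pi_c\,\bm x^{\bm u}_N(x)=0$.
\end{hyp}

This is not enough (Proposition~\ref{propcex}), because the optimizer may pay for a large excursion in order to contract the rest of the state. To state the replacement, define the best achievable value of $W$,
\[
\mu(x):=\inf\{\underline W(x,\bm u,q)\mid(\bm u,q)\text{ admissible at }x\}.
\]
A choice of one admissible pair at each $x$ near the origin has \emph{vanishing cost} if its cost $\sigma(x):=\Phi(x,\bm u,q)$ satisfies $\lim_{x\to0}\sigma(x)=\sigma(0)=0$.

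\begin{hyp}\label{h5}
There is a neighborhood $\mathcal V\subset\mathbb G$ of the origin such that:
\begin{enumerate}
\item[(a)] on $\mathcal V$, the value $\mu(x)$ is attained by pairs of vanishing cost $\sigma(x)$;
\item[(b)] for each $\theta>0$ there is an integer $T\ge0$ such that $\mu(x_T)\le\theta W(x_0)$ for all trajectories $x_0,\dots,x_T$ of (\ref{sys}) in $\mathcal V$ with controls in $\mathbb U$.
\end{enumerate}
\end{hyp}

\begin{rem}\label{remdead}
The basic case is that in which nearby states can be steered to the origin within $N$ steps at vanishing cost. Then $\mu=0$ near the origin, and Assumption~\ref{h5} holds with $T=0$. This is a local form of the controllability condition customary for terminal equality constraints \cite{Keerthi1988,Rawlings2017}. Allowing $\mu\ne0$ accommodates uncontrollable substates.
\end{rem}

By (a), whenever $x_k\in\mathcal V$,
\begin{equation}
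z_kQ(x_{k+1})+\alpha\mu(x_k)\le J_k\le z_k\sigma(x_k)+\alpha\mu(x_k). \label{sandwich}
\end{equation}
Hence $Q(x_{k+1})\le\sigma(x_k)$, whatever the value of $z_k$. Iterating this inequality gives the following property of the closed loop:
\begin{enumerate}
\item[(C)] For each integer $T\ge0$ and each neighborhood $\mathcal N$ of the origin, there is $r>0$, independent of $k$ and $z_k$, such that $\|x_k\|<r$ implies $x_k,\dots,x_{k+T}\in\mathcal N$.
\end{enumerate}
The next lemma extends this bound from a fixed number of steps to all future time. It takes the place of the limit argument of \cite{Alamir2016}.

\begin{lemma}\label{lem2}
Under Assumptions \ref{h1}--\ref{h3}, \ref{h5} and (\ref{alpha}), for each $\varepsilon>0$ there is $\delta>0$ such that, on every closed-loop trajectory, {\bf if} $\kappa$ is an updating instant with $z_\kappa\le\delta$, {\bf then} $\|x_{k+1}\|<\varepsilon$ for all $k\ge\kappa$.
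\end{lemma}
{\sc Proof}. Choose $\eta>0$ so that $Q(x)\le2\eta/\beta$ implies $\|x\|<\varepsilon$ on $\mathbb G$. Take $T$ from (b) with $\theta=\eta/\alpha$. By (C), there is $\delta>0$ such that $W(x_\kappa)\le\delta$ places $x_\kappa,\dots,x_{\kappa+T}$ in
\[
\mathcal N:=\{x\in\mathcal V\mid\|x\|<\varepsilon,\ \sigma(x)\le\eta\}.
\]
Fix $k\ge\kappa$. Since $z$ never increases, we may replace $\kappa$ by the last updating instant not exceeding $k$. Then $W(x_\kappa)\le z_\kappa\le\delta$ and $z_k\ge\beta z_\kappa$. If $k<\kappa+T$, then $x_{k+1}\in\mathcal N$ and we are done. Otherwise, (\ref{ocp}), Lemma~\ref{lem1}, (\ref{sandwich}) and (b) give in turn
\begin{align*}
\beta z_\kappa Q(x_{k+1})&\le J_k\le J_{\kappa+T}\\
&\le z_\kappa\sigma(x_{\kappa+T})+\alpha\mu(x_{\kappa+T})\\
&\le\eta z_\kappa+\eta W(x_\kappa)\le2\eta z_\kappa.
\end{align*}
Dividing by $\beta z_\kappa$ yields $Q(x_{k+1})\le2\eta/\beta$. $\hfill\Box$

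The main result follows from the two lemmas.

\begin{proposition}\label{propmain}
{\bf If} Assumptions \ref{h1}--\ref{h3} and \ref{h5} hold and $\alpha$ satisfies (\ref{alpha}), {\bf then} for every $z_0>0$ the origin is asymptotically stable for the closed loop (\ref{sys})--(\ref{upd}), with domain of attraction $\mathbb G$. That is:
\begin{enumerate}
\item $x_k\to0$ for every $x_0\in\mathbb G$;
\item for each $\varepsilon>0$ there is $r=r(\varepsilon,z_0)>0$ such that $\|x_0\|<r$ implies $\|x_k\|<\varepsilon$ for all $k$.
\end{enumerate}
\end{proposition}
{\sc Proof}. \underline{\sl Convergence}. If there are infinitely many updating instants, then $z_k\to0$, and Lemma~\ref{lem2} gives $x_k\to0$. If there are none from some $k_0$ on, summing (\ref{descent}) gives $z_{k_0}\sum_{k>k_0}Q(x_k)\le J_{k_0}$, and again $x_k\to0$.

\underline{\sl Stability}. Take $\delta$ from Lemma~\ref{lem2} and an integer $M\ge0$ with $\beta^Mz_0\le\delta$. By (C), if $x_0$ is small enough, then for $k=0,\dots,M$,
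\[
\|x_k\|<\varepsilon\quad\text{and}\quad W(x_k)\le\beta^Mz_0\le z_k.
\]
These are therefore all updating instants, and $z_M\le\delta$. Lemma~\ref{lem2} with $\kappa=M$ covers all later instants. $\hfill\Box$

\section{Checking the local assumption}\label{seccheck}
This section plays no part in the proof above. It shows how much of the setting of \cite{Alamir2016} is retained by Assumption~\ref{h5}. Call the data \emph{regular} if $0$ is interior to $\mathbb U$ and $L$ is continuous at $(0,0)$. In cases 2 and 3 below, we use coordinates $x=(\xi,y)$, where $\xi=\Pi_cx$ and $y$ is the uncontrollable substate.

\begin{proposition}\label{propcheck}
Under Assumptions \ref{h1}--\ref{h3}, Assumption~\ref{h5} holds in each of the following cases:
\begin{enumerate}
\item The data are regular, $f$ is $C^1$, $f(0,0)=0$, and the linearization at the origin is controllable in $N$ steps (for instance, it is controllable and $N\ge n$).
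\item The data are regular, $f$ is linear, $W$ is a quadratic form, and Assumption~\ref{h4} holds.
\item Assumption~\ref{h4} holds with pairs of vanishing cost, $y$ obeys an autonomous equation $y^+=\varphi(y)$, and for all $(\xi,y)$,
\[
W(0,\varphi(y))\le W(0,y)\le W(\xi,y).
\]
\end{enumerate}
\end{proposition}
{\sc Proof}. In each case $\mathcal V$ is a small ball about the origin.

\underline{\sl Case 1}. The derivative of $\bm x^{\bm u}_N(x)$ with respect to $\bm u$ is onto at $(x,\bm u)=(0,0)$. The implicit function theorem gives a continuous $\bm u(x)$ with $\bm u(0)=0$ that steers $x$ to $0$. By regularity, it is admissible for small $x$ and has vanishing cost. Remark~\ref{remdead} applies.

\underline{\sl Case 2}. For each $q\le N$, the unconstrained minimization of $W(\bm x^{\bm u}_q(x))$ is a least-squares problem, so it has a solution linear in $x$. For small $x$, these $N$ solutions are admissible and have vanishing cost. The best of them attains $\mu(x)$, which proves (a).

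Write $y^+=Sy$. Repeated use of Assumption~\ref{h2} shows that, for every small $y$, a subsequence of $S^ty$ tends to $0$. A left eigenvector $v$ of $S$ with eigenvalue of modulus at least one would give $|v^*S^ty|\ge|v^*y|$ for all $t$, so there is none, and $S^t\to0$. By Assumption~\ref{h4}, for some constant $C$,
\[
\mu(x_T)\le W(0,S^{N+T}y_0)\le C\|S^T\|^2W(x_0)
\]
along trajectories in $\mathcal V$. This proves (b).

\underline{\sl Case 3}. Put $w(y):=W(0,y)$. Every admissible pair has $\underline W\ge w(\varphi^N(y))$, and the pair of Assumption~\ref{h4} gives equality. Thus $\mu(x)=w(\varphi^N(y))$ on $\mathcal V$, and (a) holds. Assumption~\ref{h2} at $(0,y)$ now gives $w(\varphi^N(y))\le\gamma w(y)$ on $\mathcal V$. Along trajectories in $\mathcal V$, it follows that
\[
\mu(x_{jN})\le w(y_{jN})\le\gamma^jW(x_0),
\]
which proves (b). $\hfill\Box$

\section{Illustrative Examples}\label{secex}
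The example of \cite{Alamir2016} is the nonholonomic system
\[
x_1^+=x_1+u_1,\quad x_2^+=x_2+u_2,\quad x_3^+=x_3+x_1u_2,
\]
with regular data and $N\ge3$. (Here subscripts denote components.) Its linearization is not controllable. Put
\[
p:=x_3-x_1x_2,\quad s:=\sqrt{|p|},\quad v:=-\operatorname{sign}(p)\,s.
\]
The controls $(s-x_1,-x_2)$, $(-s,v)$, $(0,-v)$ lead from $x$ through $(s,0,p)$ and $(0,v,0)$ to the origin. All these controls and states tend to zero with $x$. Assumption~\ref{h5} therefore holds, by Remark~\ref{remdead}.

The second example shows why the original hypothesis has to be changed. Given any $\beta\in(0,1)$, choose $c$ with $\max\{\beta,1/2\}<c<1$. Let $x=(a,b)$ and
\begin{equation}
a^+=u,\qquad b^+=b\sqrt{c\,(1-u^2/2)}, \label{cex}
\end{equation}
with $\mathbb U=[-1,1]$, $\mathbb G=[-1,1]^2$, $N=2$ and
\[
W(x)=\|x\|^2,\qquad L(x,u)=\|x\|^2+u^2.
\]

\begin{proposition}\label{propcex}
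These data satisfy Assumptions \ref{h1}--\ref{h4} with $\gamma=c$ and $\bar L=3$. Nevertheless, {\bf if} $\alpha\ge2N\bar L/(1-\gamma)$ and $z_0>0$, {\bf then} for all but countably many $b_0\in[-1,1]$, every closed-loop trajectory from $x_0=(0,b_0)$ has $|a_k|=1$ for infinitely many $k$.
\end{proposition}
{\sc Proof}. The computation is given in Appendix~\ref{app}.

The origin is thus neither attractive nor stable, although $u=0$ makes it exponentially stable. The control $u=0$ also cancels the controllable substate $a$ at vanishing cost, so adding only a smallness requirement to Assumption~\ref{h4} would not repair the statement. What fails is Assumption~\ref{h5}(a): for $b\ne0$, the best value $\mu(x)=c^2b^2/2$ requires $|\bm u_1|=1$. This also locates the gap in the limit argument of \cite{Alamir2016}. The growing ratio $\alpha/z$ acts on the whole terminal state, so it is not equivalent to a constraint on the controllable substate.

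\section{Conclusion and future work}
The stability statement of \cite{Alamir2016} fails under its printed local assumption. Under Assumption~\ref{h5}, its full conclusion follows from one descent inequality and one bound on the ratio of the optimal cost to the weight $z$.

Assumption~\ref{h5} is sufficient, and we do not claim that it is necessary. Finding the weakest local condition is left for future work, as is the two-stage variant in Section~4 of \cite{Alamir2016}, which is a different controller and is not treated here.

\appendix
\section{Proof of Proposition \ref{propcex}}\label{app}
\underline{\sl The assumptions}. Every control in $\mathbb U$ keeps the state in $\mathbb G$, and Assumptions \ref{h1} and \ref{h3} are immediate. The linearization of (\ref{cex}) is $a^+=u$, $b^+=\sqrt c\,b$, whose controllable substate is $a$. The control $u=0$ gives $a^+=0$ and $W(x^+)\le cW(x)$. Hence Assumptions \ref{h2} and \ref{h4} hold. The condition on the penalty reads $\alpha\ge12/(1-c)$.

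\underline{\sl The feedback}. Consider (\ref{ocp}) at a state $(a,b)$ with weight $z$. At prediction step $\ell$, both $W$ and $L$ are strictly increasing in $\bm u_\ell^2$, with slopes at least $1-c/2$. Every minimizer therefore has $\bm u_q=0$. For $q=1$, the applied control is then $0$ and the cost is
\begin{equation}
c\,(z+\alpha)\,b^2. \label{q1}
\end{equation}
For $q=2$, the minimum of $W$ occurs at the second step. With $K(z):=z+cz+c\alpha$, the cost is
\begin{equation}
cK(z)b^2+\frac{\bm u_1^2}{2}\bigl[4z-cK(z)b^2\bigr]. \label{q2}
\end{equation}
Thus the applied control lies in $\{0,\pm1\}$ unless the bracket in (\ref{q2}) vanishes.

As long as only these three controls have been used, $(b_k^2,z_k)$ has the form $(c^k2^{-i}b_0^2,\beta^jz_0)$ with integers $i,j\ge0$. Discard $b_0=0$ and the countably many $b_0$ for which some pair of this form makes the bracket vanish. By induction, $u_k\in\{0,\pm1\}$ and $b_k\ne0$ for all $k$.

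\underline{\sl The excursions never stop}. Suppose that $u_k=0$ for all large $k$. Then eventually $W(x_k)=b_k^2$ and $b_{k+1}^2=cb_k^2$. So $W(x_k)\to0$, which by (\ref{upd}) forces $z_k\to0$.

For $z\le1$ we have $K(z)<z+\alpha$, so (\ref{q2}) with $\bm u_1=0$ is smaller than (\ref{q1}). Hence $q=2$ is selected for all large $k$, and $u_k=0$ requires
\[
cK(z_k)\,b_k^2\le4z_k.
\]
Since $cK(z_k)\ge c^2\alpha>4$, this gives $b_k^2\le z_k$. Every large $k$ is therefore an updating instant. The positive ratio $b_k^2/z_k$ is then multiplied by $c/\beta>1$ at each step while remaining at most $1$, a contradiction.

Consequently $|a_{k+1}|=|u_k|=1$ for infinitely many $k$. $\hfill\Box$

\end{document}
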